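\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Curvature and the optimal rate of parameter estimation for stochastic differential equations under distribution uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
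\maketitle

\begin{abstract}
We determine how accurately the drift parameter of an equation driven by $G$-Brownian motion in $\RR^d$ can be estimated from $n$ observations. The observation times may be chosen sequentially and at random, and the volatility may react to the past. The coefficient of the quadratic covariation term defines a connection on $\RR^d$. If the direction in which the parameter moves the drift is first reached by the covariant derivatives of order at most $m-1$ of the curvature, then the minimax rate over all designs and all estimators is $n^{-m/(2m+2)}$. If it is never reached, the rate $n^{-1/2}$ is attained. Every $m$ occurs. For $m=1$, which is the typical case when $d\ge2$, nothing improves on $n^{-1/4}$, and least squares with step $n^{-1/2}$ is rate optimal. When the curvature and its derivatives span $\RR^d$, the parameter is not identified at any fixed step, and we characterize the grids on which a quasi surely consistent estimator exists.

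\medskip\noindent
{\small\bf Key words:} $G$-SDE; sublinear expectation; least squares estimator; minimax rate; sampling design; curvature; strong consistency.

\medskip\noindent{\small\bf MR Subject Classification:} 60H10, 62M05, 62C20.
\end{abstract}

\section{Introduction}

The drift of a diffusion usually has to be estimated from finitely many observations. For $n$ observations at step $h$, the first results on least squares required $h$ to decrease quickly; see Prakasa Rao \cite{Pra} and Kasonga \cite{Ka}. These restrictions turned out to come from the estimator rather than from the data. The condition $nh^2\to0$ was relaxed to $nh^3\to0$ by Florens-Zmirou \cite{FZ} and to $nh^p\to0$ by Kessler \cite{Ke}, and the exact likelihood gives the rate $n^{-1/2}$ at a fixed step \cite{DF}. A scalar diffusion with unknown time-homogeneous coefficients can also be recovered at low frequency \cite{GHR,CT}. Random observation times are treated in \cite{AM,DG}.

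All these results rely on a model for the volatility. In Peng's theory of sublinear expectation \cite{Pe}, one knows only that the covariance rate of the noise stays in a given set. Regression and testing in this framework are studied in \cite{LSWY,PZ,YY}. Fei and Fei \cite{FF} began the study of parameter estimation for the stochastic differential equation driven by $G$-Brownian motion ($G$-SDE)
$$dX(t)=a(\theta,X(t))\,dt+b(X(t))\,d\langle B\rangle(t)+dB(t).$$
They obtained quasi sure consistency of a least squares estimator (LSE) for a stationary and ergodic scalar equation, sampled with a step of order $n^{-1/2}$. Their criterion contains the volatility at the sampling times, which is not part of the discrete data. Their work leaves open what can be learned from the data alone, and whether the dense sampling is again only a feature of the method.

We show that in dimension $d\ge2$ it is in general a feature of the problem, and that the cause is the term $b\,d\langle B\rangle$. The coefficient $b$ defines a connection on $\RR^d$, as in the theory of martingales on manifolds \cite{Em}. We attach to the parameter a \emph{depth} $m$. It is the least integer such that $\partial_\theta a$ lies in the span of the curvature and its covariant derivatives of order at most $m-1$. The contributions of this paper are the following.

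(1) The minimax rate over all estimators and all designs with $n$ observations is $n^{-m/(2m+2)}$ (Theorem \ref{Tmain}). If the depth is infinite, as it always is for $d=1$, the rate $n^{-1/2}$ is attained.

(2) An LSE computed from the data alone attains $n^{-1/4}$ on the grid of \cite{FF} (Theorem \ref{Tlse}). For $m=1$ this grid and this estimator therefore have the best possible rate. Among constant coefficients $b$ in dimension $d\ge2$, the case $m=1$ is generic.

(3) Suppose that the curvature and its derivatives span $\RR^d$. Then at any fixed step, distinct parameters can produce exactly the same law of the observations. A quasi surely consistent estimator exists on a given grid if and only if, for every $h>0$, the gaps of length at most $h$ have infinite total length. If the curvature alone spans $\RR^d$, we find the order of the minimax risk on every finite grid (Theorem \ref{Tgrid}).

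The closest earlier work on the mechanism is geometric. \'Emery and Mokobodzki \cite{EM} showed that on a curved manifold the terminal law of a martingale need not determine its starting point. The size of the resulting convex barycentre was studied further by Arnaudon \cite{Ar} and Gorine \cite{Go}. A statistical lower bound needs more. The covariance rate must stay in a prescribed set, the marginal laws must be matched at all times simultaneously, and directions outside the range of the curvature must be handled. We achieve this with an $L^1$ inequality that bounds the gradient of a function by its covariant Hessian (Lemma \ref{Lkey}), followed by a duality argument. The idea of mimicking marginal laws is that of Gy\"ongy \cite{Gy}, and we use the superposition principle of \cite{Fi,Tr} to carry it out. The use of Poisson times to obtain exact moment conditions is due, for Markov processes, to Duffie and Glynn \cite{DG}. As far as we know, the results (1)--(3) are new.

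Section 2 describes the priors and the designs and quotes three known results. Section 3 contains the theorems and their proofs, which rest on the lemmas of Section 4. Section 5 gives examples and Section 6 concludes.

\section{Preliminaries on sublinear expectation}

Let $e_1,\dots,e_d$ be the standard basis of $\RR^d$. Let $\mathbb S^d$ be the space of symmetric matrices, with $A:A'=\mathrm{tr}(AA')$ and $|A|^2=A:A$. Let $\Sigma\subset\mathbb S^d$ be a compact convex set of positive definite matrices \emph{with nonempty interior}. We fix $v_0$ and $\eta>0$ such that
$$\{v\in\mathbb S^d:|v-v_0|\le\eta\}\subset\Sigma .$$
Let $\cP$ be the set of all laws on $C([0,\infty);\RR^d)$ under which the canonical process $B$ is a martingale with $B(0)=0$ and $d\langle B\rangle(t)=v(t)dt$, $v(t)\in\Sigma$. Under $\hE=\sup_{P\in\cP}E_P$, the process $B$ is a $G$-Brownian motion with $G(A)=\frac12\max_{v\in\Sigma}v:A$; see \cite{DHP,DNS,Pe}. A property holds quasi surely (q.s.) if it holds almost surely under each $P\in\cP$.

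We study the $G$-SDE
\begin{equation}\label{SDE}
dX(t)=a(\theta,X(t))\,dt+\sum_{i,j=1}^db_{ij}(X(t))\,d\langle B^i,B^j\rangle(t)+dB(t),\qquad X(0)=x_0,
\end{equation}
where $a(\theta,\cdot)$ and $b_{ij}=b_{ji}$ are known Lipschitz vector fields. Let $\cP_\theta(x)$ be the set of laws, under the measures in $\cP$, of the solution started at $x$. Equivalently, it is the set of laws of continuous semimartingales started at $x$ with a covariance rate $v(t)\in\Sigma$ and with drift $a(\theta,X)+\sum v^{ij}b_{ij}(X)$. Define the covariant Hessian $Hf$ by
$$H_{ij}f=\partial_i\partial_jf+2\,b_{ij}\cdot\nabla f .$$
It\^o's formula then reads
\begin{equation}\label{Ito}
df(X)=\Big(a(\theta,X)\cdot\nabla f(X)+\frac12\,v:Hf(X)\Big)dt+\nabla f(X)\cdot dB .
\end{equation}

For observation times $0=t_0<t_1<\cdots$ we write $\Delta_i=t_i-t_{i-1}$, $X_i=X(t_i)$ and $\cD_i=(t_j,X_j)_{0\le j\le i}$.

\begin{definition}
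A design $\pi$ of size $n$ is a sequence of Borel probability kernels $\pi_i(\cdot\,|\,\cD_{i-1})$ on $(0,\infty)$, $1\le i\le n$, from which the gaps $\Delta_i$ are drawn. It is a grid if the gaps are deterministic. It is a Poisson design with mean step $h$ if each $\pi_i$ is the exponential law with mean $h$.
\end{definition}

\begin{definition}\label{Dprior}
A prior for $(\theta,\pi)$ is a law built recursively as follows. Let $\cG_{i-1}$ be generated by $t_1,\dots,t_{i-1}$ and the path of $X$ up to $t_{i-1}$. A law $Q_i\in\cP_\theta(X_{i-1})$ is chosen as a universally measurable function of this history. Given $\cG_{i-1}$, a path $\omega_i\sim Q_i$ and a gap $\Delta_i\sim\pi_i(\cdot\,|\,\cD_{i-1})$ are drawn independently, and $X(t_{i-1}+s)=\omega_i(s)$ for $0\le s\le\Delta_i$. The supremum of the expectations under all priors is denoted by $\hE^\pi_\theta$.
\end{definition}

Thus the volatility may react to past observations, but it cannot foresee the next random draw. The family $\cP$ is stable under conditioning and pasting at stopping times \cite{NvH}. Hence for a grid, or any design that does not randomize, the priors are just the laws in $\cP_\theta(x_0)$ stopped at $t_n$, and $\hE^\pi_\theta$ is the usual $G$-expectation. We write $E_{i-1}$ for conditional expectation given $\cG_{i-1}$, and $\KL$ for relative entropy.

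\begin{lemma}\label{Lsup}{\rm(Superposition principle \cite{Fi}, \cite[Theorem 2.5]{Tr})}
Let $v(t,y)$ be bounded, Borel and nonnegative definite, and let $\beta(t,y)$ be Borel. Let $(\mu_t)_{t\ge0}$ be a weakly continuous family of probability measures with $\int_0^T\!\int|\beta|\,d\mu_t\,dt<\infty$ for all $T$. Suppose that
$$\int_0^\infty\!\!\int\Big(\partial_tf+\beta\cdot\nabla f+\frac12v:\nabla^2f\Big)d\mu_t\,dt=0\quad\mbox{for all }f\in C_c^\infty((0,\infty)\times\RR^d).$$
Then the martingale problem with coefficients $(\beta,v)$ has a solution with marginal laws $\mu_t$.
\end{lemma}

The cited statement concerns bounded time intervals, and the solutions on successive intervals can be concatenated.

\begin{lemma}\label{LP}{\rm(Gaussian Poincar\'e inequality in $L^1$ \cite{Pi})}
If $\zeta\sim N(0,v_0)$ and $u$ is Lipschitz, then $E|u(\zeta)-Eu(\zeta)|\le C\,E|\nabla u(\zeta)|$, where $C$ depends only on $v_0$.
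\end{lemma}

\begin{lemma}\label{LC}{\rm(Two-point bound, see \cite[Theorem 2.2]{Ts})}
If $P,P'$ are laws of the data with $\KL(P'|P)\le1$, then every estimator $\hat\theta$ satisfies
$$\max\big\{E_P|\hat\theta-\theta|^2,\ E_{P'}|\hat\theta-\theta'|^2\big\}\ge|\theta-\theta'|^2/(16e).$$
\end{lemma}

\section{Optimal rates and consistency of estimators}

For a vector field $Z=(Z^1,\dots,Z^d)$, define the covariant derivatives and the curvature fields by
\begin{equation}\label{DR}
D_iZ=\partial_iZ-2\sum_lZ^lb_{il},\qquad R_{ijk}=D_iD_je_k-D_jD_ie_k .
\end{equation}
Let $\cZ_0=\emptyset$, let $\cZ_1$ be the family of all $R_{ijk}$, and for $k\ge1$ let
$$\cZ_{k+1}=\cZ_k\cup\{D_iZ:Z\in\cZ_k,\ 1\le i\le d\}.$$
These families are finite. For $\zeta,x\in\RR^d$ put
$$\|\zeta\|_{k,x}=\sum_{Z\in\cZ_k}|\zeta\cdot Z(x)| .$$
The letters $c,C$ denote positive constants that may change from line to line. They depend on the model, but not on $n$, the design, the prior or the value of the parameter.

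\begin{assumption}\label{A}
{\rm(A1).} $\Theta$ is a compact interval of positive length. The fields $b_{ij}$ are bounded together with all their derivatives. The function $a$ is $C^2$, and $\partial_xa$, $\partial_\theta a$, $\partial_\theta^2a$, $\partial_x\partial_\theta a$ are bounded.\\
{\rm(A2).} Either $a$ is bounded, or $x\cdot a(\theta,x)\le C-c|x|^2$ for all $\theta,x$.\\
{\rm(A3).} There is $M\ge1$ such that $\|\zeta\|_{M+1,x}\le C\|\zeta\|_{M,x}$ for all $\zeta,x$.\\
{\rm(A4).} There is a bounded Borel map $\xi:\RR^d\to\RR^d$ with $\xi(x)\cdot\partial_\theta a(\theta,x)\ge1$ for all $\theta,x$.
\end{assumption}

Condition (A3) says that differentiation eventually produces no new directions. It always holds if $b$ is constant or if $d=1$. Condition (A4) is an identifiability condition. Stationarity is not assumed.

\begin{definition}
The parameter has depth $m\in\{1,\dots,M\}$ if
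\begin{equation}\label{depth}
|\zeta\cdot\partial_\theta a(\theta,x)|\le C\|\zeta\|_{m,x}\quad\mbox{for all }\zeta,\theta,x,
\end{equation}
and $\xi$ in {\rm(A4)} can be chosen with $\|\xi(x)\|_{m-1,x}=0$ for all $x$. It has infinite depth if $\xi$ can be chosen with $\|\xi(x)\|_{M,x}=0$ for all $x$.
\end{definition}

So depth $m$ means that, uniformly, $\partial_\theta a$ lies in the span of $\cZ_m$ and is transversal to the span of $\cZ_{m-1}$.

We begin with least squares. Write $b(x)[z]=\sum_{i,j}b_{ij}(x)z^iz^j$. For a grid and $0<h\le1$, let
$$T(h)=\sum_{i:\,\Delta_i\le h}\Delta_i,\qquad
\rho_i(\vartheta)=X_i-X_{i-1}-a(\vartheta,X_{i-1})\Delta_i-b(X_{i-1})[X_i-X_{i-1}],$$
and define
\begin{equation}\label{LSE}
\hat\theta_h\in\arg\min_{\vartheta\in\Theta}\sum_{i:\,\Delta_i\le h}\frac{|\rho_i(\vartheta)|^2}{\Delta_i}.
\end{equation}
Minimizers are always chosen measurably. This is the criterion of \cite{FF} with the unobserved quadratic variation replaced by products of increments, the unobserved weights dropped, and the long gaps discarded.

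\begin{theorem}\label{Tlse}
Let {\rm(A1)}, {\rm(A2)} and {\rm(A4)} hold. For every finite grid $\pi$ and every $h\le1$ with $T(h)>0$,
$$\sup_{\theta\in\Theta}\hE^\pi_\theta|\hat\theta_h-\theta|^2\le C\big(h+T(h)^{-1}\big).$$
In particular, on the grid $t_i=i/\sqrt n$, $i\le n$, the LSE has rate $n^{-1/4}$.
\end{theorem}

\pf Fix $\theta$ and a prior. All sums are over $\{i:\Delta_i\le h\}$, and $T=T(h)$. Put
$$\phi_i=a(\hat\theta_h,X_{i-1})-a(\theta,X_{i-1}),\qquad A(\vartheta)=\sum_i\partial_\theta a(\vartheta,X_{i-1})\cdot\rho_i(\theta).$$
By (A4), $|\phi_i|\ge c|\hat\theta_h-\theta|$. Comparing the values of the criterion at $\hat\theta_h$ and at $\theta$ gives
$$cT|\hat\theta_h-\theta|^2\le\sum_i|\phi_i|^2\Delta_i\le2\sum_i\phi_i\cdot\rho_i(\theta)\le2|\hat\theta_h-\theta|\sup_\Theta|A| .$$
By (\ref{res}) and (\ref{unif}) in Lemma \ref{Lmom}, each of $A(\vartheta)$ and $A'(\vartheta)$ is the sum of a martingale with second moment at most $CT$ and a compensator with $L^2$ norm at most $C\sum_i\Delta_i^{3/2}\le C\sqrt h\,T$. Since $\sup_\Theta A^2\le C\int_\Theta(A^2+A'^2)\,d\vartheta$, we get $E\sup_\Theta A^2\le C(T+hT^2)$. The claim follows. \epf

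Define the minimax risk of a design, and the minimax risk with $n$ observations, by
$$\cR(\pi)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\big(\hE_\theta^\pi|\hat\theta-\theta|^2\big)^{1/2},\qquad
\cR_n=\inf_{\pi\ {\rm of\ size}\ n}\cR(\pi).$$
Here $\hat\theta$ runs over all Borel functions of $\cD_n$. There is no constraint on the time horizon. The next theorem is the main result.

\begin{theorem}\label{Tmain}
Let Assumption \ref{A} hold. If the parameter has finite depth $m$, then for all $n\ge1$,
$$c\,n^{-\frac{m}{2m+2}}\ \le\ \cR_n\ \le\ C\,n^{-\frac{m}{2m+2}} .$$
If it has infinite depth, then $\cR_n\le Cn^{-1/2}$.
\end{theorem}

\pf \emph{Lower bound.} Fix a design $\pi$ and two parameters with $0<\delta=|\theta-\theta'|\le\delta_0$, where $\delta_0$ is given by Lemma \ref{Lmim}. For $\theta$, use the prior with constant covariance rate $v_0$. Let $p_t^x$ be the transition law of this ordinary diffusion. For $\theta'$, use the prior with $Q_i=Q^{X_{i-1}}$, where $Q^x$ is given by Lemma \ref{Lmim}(a) and has marginal laws $\mu_t^x$. Let $P$ and $P'$ be the resulting laws of $\cD_n$. Given $\cD_{i-1}$, the pair $(\Delta_i,X_i)$ has the respective laws
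$$\pi_i(ds\,|\,\cD_{i-1})\,p_s^{X_{i-1}}(dy)\quad\mbox{and}\quad\pi_i(ds\,|\,\cD_{i-1})\,\mu_s^{X_{i-1}}(dy).$$
The chain rule for relative entropy gives
\begin{equation}\label{chain}
\KL(P'|P)=\sum_{i=1}^nE_{P'}\,\KL\big(\mu_{\Delta_i}^{X_{i-1}}\,\big|\,p_{\Delta_i}^{X_{i-1}}\big).
\end{equation}
By Lemma \ref{Lmim}(a), this is at most $Cn\delta^{2+2/m}$, whatever the gaps are. Take $\delta=c_1n^{-m/(2m+2)}$ with $c_1$ small and apply Lemma \ref{LC}.

\emph{Upper bound.} Use the Poisson design with mean step $h\le h_0$, where $h_0$ is a small constant. With the functions $f_x$ of Lemma \ref{Laff}, set
\begin{equation}\label{Z}
\psi_i(\vartheta)=f_{X_{i-1}}(X_i)-h\,a(\vartheta,X_i)\cdot\nabla f_{X_{i-1}}(X_i),\qquad
\tilde\theta\in\arg\min_{\vartheta\in\Theta}\Big|\sum_{i=1}^n\psi_i(\vartheta)\Big| .
\end{equation}
Fix $\theta$ and a prior. Condition on $\cG_{i-1}$, and write $x=X_{i-1}$, $f=f_x$, $Q=Q_i$. By (\ref{faff}) and (\ref{inc}), the stochastic integral in (\ref{Ito}) is a martingale, and the integrals below converge absolutely if $h_0$ is small. Since $f(x)=0$ and $\Delta_i$ is independent of the path,
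\begin{align*}
E_{i-1}f(X_i)&=\int_0^\infty e^{-s/h}E_Q\Big[a(\theta,X(s))\cdot\nabla f(X(s))+\frac12v(s):Hf(X(s))\Big]ds,\\
hE_{i-1}\big[a(\theta,X_i)\cdot\nabla f(X_i)\big]&=\int_0^\infty e^{-s/h}E_Q\big[a(\theta,X(s))\cdot\nabla f(X(s))\big]ds .
\end{align*}
The drift terms cancel exactly. For finite $m$, with $V$ as in Lemma \ref{Lmom}, we obtain
$$|E_{i-1}\psi_i(\theta)|\le C\int_0^\infty e^{-s/h}E_Q|X(s)-x|^mds\le Ch^{1+m/2}V(x)^C .$$
For infinite depth, $E_{i-1}\psi_i(\theta)=0$. In both cases (\ref{faff}) and (\ref{inc}) give $E_{i-1}\psi_i(\theta)^2\le ChV(x)^C$. Moreover, (A1), (A4) and (\ref{faff}) give
$$-\psi_i'(\vartheta)=h\,\partial_\theta a(\vartheta,X_i)\cdot\nabla f(X_i)\ge h(1-\varepsilon_i),\qquad\varepsilon_i=C|X_i-x|e^{C|X_i-x|},$$
and $E_{i-1}\varepsilon_i^2\le ChV(x)^C$. By Lemma \ref{LZ},
$$E|\tilde\theta-\theta|^2\le C\big(h^m+(nh)^{-1}\big),$$
where the first term is absent for infinite depth. Take $h=h_0n^{-1/(m+1)}$ for finite $m$, and $h=h_0$ otherwise. \epf

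One of the two priors in the lower bound is an ordinary diffusion. The covariance rate of the other stays within $\eta$ of $v_0$. So an arbitrarily small amount of ambiguity already forces these rates.

Next we consider a prescribed grid, under the spanning condition
\begin{equation}\label{span}
|\zeta|\le C\|\zeta\|_{M,x}\quad\mbox{for all }\zeta,x .
\end{equation}
This condition implies (A3).

\begin{theorem}\label{Tgrid}
Let Assumption \ref{A} and (\ref{span}) hold.

{\rm(a)} There is $c_0>0$ with the following property. Let $h\le1$ and $|\theta-\theta'|\le c_0h^{M/2}$. On any finite or infinite grid whose gaps are all at least $h$, some law in $\cP_{\theta'}(x_0)$ gives the observations exactly the distribution that they have with parameter $\theta$ and constant covariance rate $v_0$.

{\rm(b)} Consider an infinite grid with $t_n\to\infty$. There exist estimators $\theta_n^*=\theta_n^*(\cD_n)$ with $\theta_n^*\to\theta$ q.s.\ for every $\theta\in\Theta$ if and only if
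\begin{equation}\label{iff}
\sum_{i=1}^\infty\Delta_i\,1_{\{\Delta_i\le h\}}=\infty\quad\mbox{for every }h>0 .
\end{equation}

{\rm(c)} If $M=1$, then every finite grid $\pi$ satisfies $c\,\varepsilon(\pi)\le\cR(\pi)\le C\varepsilon(\pi)$, where
$$\varepsilon(\pi)=\min\Big\{1,\ \inf_{0<h\le1}\big(\sqrt h+T(h)^{-1/2}\big)\Big\}.$$
\end{theorem}

\pf Use the two priors of the preceding proof, with $Q^x$ now taken from Lemma \ref{Lmim}(b). Choose $c_0\le\delta_0$ so small that $\delta\le c_0h^{M/2}$ implies $2\tau\le h$ in that lemma. Then $\mu_t^x=p_t^x$ for all $t\ge h$ and all $x$, which proves (a). For an arbitrary grid, (\ref{chain}) gives
\begin{equation}\label{KLT}
\KL(P'|P)\le C\delta^2T(h)\qquad\mbox{whenever }h\le1,\ \delta\le c_0h^{M/2}.
\end{equation}

(b) Suppose that the sum in (\ref{iff}) is finite for some $h$, which we may take at most $1$. Choose $\theta\ne\theta'$ with $\delta\le c_0h^{M/2}$, and let $n\to\infty$ in (\ref{KLT}). The laws of the whole observed sequence then satisfy $\KL(P'|P)<\infty$, so $P'\ll P$. Thus $\theta^*_n\to\theta$ $P$-a.s.\ implies $\theta^*_n\to\theta$ $P'$-a.s., and consistency fails at $\theta'$.

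Conversely, assume (\ref{iff}). Choose $n_1<n_2<\cdots$ so that the first $n_k$ gaps satisfy $T(2^{-k})\ge2^k$. For $n_k\le n<n_{k+1}$, let $\theta_n^*$ be the LSE (\ref{LSE}) with $h=2^{-k}$, computed from $\cD_{n_k}$. By Theorem \ref{Tlse}, $\sum_kE|\theta^*_{n_k}-\theta|^2<\infty$ under every prior. Hence $\theta_n^*\to\theta$ q.s.

(c) The upper bound follows from Theorem \ref{Tlse} and the boundedness of $\Theta$. For the lower bound, put $\varepsilon=\varepsilon(\pi)$ and $h=\varepsilon^2/4$. Since $\sqrt h+T(h)^{-1/2}\ge\varepsilon$, we have $T(h)\le4/\varepsilon^2$. For $\delta=c_1\varepsilon$ with $c_1$ small, (\ref{KLT}) gives $\KL(P'|P)\le1$, and Lemma \ref{LC} applies. \epf

For randomized designs, the lower bound of Theorem \ref{Tmain} uses the freedom of the volatility to react to past observation times. The following proposition shows that this cannot be avoided. If the times are concealed, stratified Monte Carlo quadrature restores the classical rate.

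\begin{proposition}\label{Phid}
Let {\rm(A1)}, {\rm(A2)} and {\rm(A4)} hold. There are at most $3n$ random times and an estimator $\tilde\theta$ based on them such that $E|\tilde\theta-\theta|^2\le C/n$ whenever the law of $X$ is in $\cP_\theta(x_0)$ and $X$ is independent of these times.
\end{proposition}

\pf Let $h$ be a small constant. Put $s_i=(i-1)h+U_ih/n$ for $i\le n$, where the $U_i$ are independent and uniform on $\{0,\dots,n-1\}$. Observe $X$ at $s_i$, $s_i+h/n$ and $ih$. In this proof $X_i=X(ih)$, and $\cG_i$ is generated by $U_1,\dots,U_i$ and the path up to $ih$. Define $\tilde\theta$ as in (\ref{Z}), with
$$\psi_i(\vartheta)=\xi(X_{i-1})\cdot\Big\{X_i-X_{i-1}-h\,a(\vartheta,X(s_i))-n\,b(X(s_i))\big[X(s_i+h/n)-X(s_i)\big]\Big\}.$$
At $\vartheta=\theta$, the average over $U_i$ of the expression in braces is the sum of the $n$ residuals $\rho$ of Lemma \ref{Lmom} over consecutive steps of length $h/n$. By that lemma,
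$$|E_{i-1}\psi_i(\theta)|\le Chn^{-1/2}V(X_{i-1})^C,\qquad E_{i-1}\psi_i(\theta)^2\le ChV(X_{i-1})^C .$$
Also $-\psi_i'\ge h(1-C|X(s_i)-X_{i-1}|)$. Now apply Lemma \ref{LZ} with $\kappa=n^{-1/2}$. \epf

\section{Several lemmas}

Conditions (A1), (A2) and (A4) are in force throughout this section, and (A3) is assumed in Lemmas \ref{Lkey}, \ref{Lmim} and \ref{Laff}. The first lemma records the Leibniz and Ricci identities in our notation.

\begin{lemma}\label{Lid}
For a smooth function $f$ and a smooth vector field $Z$,
\begin{align}
\partial_i(Z\cdot\nabla f)&=D_iZ\cdot\nabla f+\sum_lZ^lH_{il}f,\label{Leib}\\
R_{ijk}\cdot\nabla f&=\partial_jH_{ik}f-\partial_iH_{jk}f+2\sum_l\big(b^l_{jk}H_{il}f-b^l_{ik}H_{jl}f\big).\label{Ric}
\end{align}
For $Z\in\cZ_k$, the function $Z\cdot\nabla f$ is a linear combination of derivatives of order at most $k$ of the entries of $Hf$. The coefficients do not depend on $f$ and are bounded together with all their derivatives.
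\end{lemma}

\pf To obtain (\ref{Leib}), substitute $\partial_i\partial_lf=H_{il}f-2b_{il}\cdot\nabla f$ in the product rule. Next,
$$\partial_iH_{jk}f-\partial_jH_{ik}f=2\partial_i(b_{jk}\cdot\nabla f)-2\partial_j(b_{ik}\cdot\nabla f).$$
Expand the right side by (\ref{Leib}). Since $D_je_k=-2b_{jk}$, we have $R_{ijk}=-2(D_ib_{jk}-D_jb_{ik})$, and (\ref{Ric}) follows. The last assertion is (\ref{Ric}) for $k=1$, and it follows from (\ref{Leib}) by induction for larger $k$. \epf

Call a probability measure \emph{$r$-regular} if it is a mixture of laws of random vectors $\Psi(r\zeta)$, where $\zeta\sim N(0,v_0)$ and $\Psi:\RR^d\to\RR^d$ is a map such that $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz. The next inequality is the key to the lower bounds.

\begin{lemma}\label{Lkey}
There are $r_0\in(0,1]$ and $C$ such that, for every $r\le r_0$, every $r$-regular measure $\nu$, every $f\in C_c^\infty(\RR^d)$ and $1\le k\le M$,
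\begin{equation}\label{key}
\int\|\nabla f(y)\|_{k,y}\,\nu(dy)\le Cr^{-k}\int|Hf|\,d\nu .
\end{equation}
\end{lemma}

\pf Both sides are linear in $\nu$, so we may assume that $\nu$ is the law of $\Psi(r\zeta)$. The map $\Psi$ is $\frac32$-Lipschitz. Lemma \ref{LP} therefore gives
\begin{equation}\label{Poi}
\int|u-\nu(u)|\,d\nu\le Cr\int|\nabla u|\,d\nu,\qquad u\in C_c^\infty(\RR^d).
\end{equation}
By the contraction principle, $\Psi$ is a bijection with a $2$-Lipschitz inverse. Let $O$ be the ball of radius $r$ centred at $\Psi(0)$. For a Borel set $A\subset O$, the set $\Psi^{-1}(A)$ lies in $\{|y|\le2r\}$, and its volume is at least $(2/3)^d$ times that of $A$. Hence
\begin{equation}\label{dens}
\nu(dy)\ge c\,r^{-d}1_O(y)\,dy .
\end{equation}
Choose a smooth probability density $\varphi$ with compact support in $O$ and $|\partial^\alpha\varphi|\le Cr^{-d-|\alpha|}$ for $|\alpha|\le M$. By (\ref{dens}),
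$$\Big|\int u\varphi\,dy-\nu(u)\Big|\le C\int|u-\nu(u)|\,d\nu .$$
Together with (\ref{Poi}), this gives
\begin{equation}\label{split}
\int|u|\,d\nu\le\Big|\int u\varphi\,dy\Big|+Cr\int|\nabla u|\,d\nu .
\end{equation}

Let $N_k$ be the left side of (\ref{key}), and let $J=\int|Hf|\,d\nu$. Apply (\ref{split}) to $u=Z\cdot\nabla f$ with $Z\in\cZ_k$. By Lemma \ref{Lid}, at most $k$ integrations by parts, and (\ref{dens}),
$$\Big|\int u\varphi\,dy\Big|\le Cr^{-d-k}\int_O|Hf|\,dy\le Cr^{-k}J .$$
By (\ref{Leib}), $\int|\nabla u|\,d\nu\le C(N_{k+1}+J)$. Summing over $Z\in\cZ_k$ and using $r\le1$, we obtain
\begin{equation}\label{rec}
N_k\le Cr^{-k}J+CrN_{k+1},\qquad1\le k\le M .
\end{equation}
By (A3), $N_{M+1}\le CN_M<\infty$. If $r_0$ is small, the last term of (\ref{rec}) with $k=M$ can be absorbed in the left side, so that $N_M\le Cr^{-M}J$. Finally, if $N_{k+1}\le Cr^{-k-1}J$, then (\ref{rec}) gives $N_k\le Cr^{-k}J$. Downward induction on $k$ completes the proof. \epf

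\begin{lemma}\label{Lreg}
Let $w$ be a Brownian motion with covariance $v_0$, and let
$$Y(t)=x+\int_0^t\beta(s,Y(s))\,ds+w(t),$$
where $\beta$ is Borel, locally bounded and $L$-Lipschitz in space. If $Lr^2\le1/3$ and $t\ge r^2$, then the law of $Y(t)$ is $r$-regular.
\end{lemma}

\pf Let $t'=t-r^2$ and $z=w(t)-w(t')$. On $[t',t]$ write
$$w(s)=w(t')+r^{-2}(s-t')z+\tilde w(s).$$
The vector $z\sim N(0,r^2v_0)$ is independent of the pair formed by $w|_{[0,t']}$ and the bridge $\tilde w$. Fix this pair, denote the solution by $Y^z$, and put $\Psi(z)=Y^z(t)$. Gronwall's inequality gives $|Y^z(s)-Y^{z'}(s)|\le e^{L(s-t')}|z-z'|$. Therefore
$$\Psi(z)-z=Y(t')+\int_{t'}^t\beta(s,Y^z(s))\,ds$$
is Lipschitz in $z$, with constant at most $e^{Lr^2}-1<1/2$. \epf

Recall that $p_t^x$ is the law at time $t$ of the solution of (\ref{SDE}) started at $x$, with parameter $\theta$ and covariance rate $v_0$. The next lemma shows that after a short initial period, a change of volatility can conceal a change of parameter at all later times.

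\begin{lemma}\label{Lmim}
There are $K,\delta_0,C>0$ such that the following holds whenever $0<\delta=|\theta-\theta'|\le\delta_0$. In each of the two cases below, there is a universally measurable map $x\mapsto Q^x\in\cP_{\theta'}(x)$ whose marginal laws $\mu_t^x$ have the stated properties for all $x$.

{\rm(a)} If (\ref{depth}) holds with $m\le M$, and $\tau=(K\delta)^{2/m}$, then $\KL(\mu_t^x|p_t^x)\le C\delta^2\tau$ for all $t$.

{\rm(b)} If (\ref{span}) holds and $\tau=(K\delta)^{2/M}$, then $\KL(\mu_t^x|p_t^x)\le C\delta^2t$ for all $t$, and $\mu_t^x=p_t^x$ for all $t\ge2\tau$.
\end{lemma}

\pf Let
$$\phi=a(\theta',\cdot)-a(\theta,\cdot),\qquad\beta=a(\theta,\cdot)+\sum_{i,j}v_0^{ij}b_{ij},\qquad r=\sqrt\tau .$$
Then $|\phi|\le C\delta$, and the fields $\beta+s\phi$, $0\le s\le1$, have a common Lipschitz constant $L$. The constant $K$ is fixed in Step 3. After that, $\delta_0$ is taken so small that $r\le r_0$ and $Lr^2\le1/3$.

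In each case we first construct a weakly continuous family $\mu_t=\mu_t^x$ with $\mu_0$ the point mass at $x$. For $f\in C_c^\infty((0,\infty)\times\RR^d)$ we put
$$\Lambda(f)=\int_0^\infty\!\!\int\Big(\partial_tf+a(\theta',\cdot)\cdot\nabla f+\frac12v_0:Hf\Big)d\mu_t\,dt .$$
We shall show that, with $C_1$ independent of $K$ and $x$,
\begin{equation}\label{defect}
|\Lambda(f)|\le\frac{C_1}K\int_0^\infty\!\!\int|Hf|\,d\mu_t\,dt .
\end{equation}

\emph{Step 1. The marginals in case (a).} Let $\mu_t$ be the law of $Y(t)$, where
$$dY=\big(\beta(Y)+1_{\{t\le\tau\}}\phi(Y)\big)dt+dw,\qquad Y(0)=x .$$
Girsanov's theorem gives $\KL(\mu_t|p_t^x)\le C\delta^2\tau$. It\^o's formula gives
$$\Lambda(f)=\int_\tau^\infty\!\!\int\phi\cdot\nabla f\,d\mu_t\,dt .$$
Integrating (\ref{depth}) from $\theta$ to $\theta'$, we have $|\phi(y)\cdot\nabla f|\le C\delta\|\nabla f\|_{m,y}$. For $t\ge\tau$, the measure $\mu_t$ is $r$-regular by Lemma \ref{Lreg}. Since $\delta r^{-m}=1/K$, Lemma \ref{Lkey} yields (\ref{defect}).

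\emph{Step 2. The marginals in case (b).} For $0\le s\le1$, let
$$dY^s=(\beta+s\phi)(Y^s)\,dt+dw,\qquad Y^s(0)=x,$$
with the same $w$ for all $s$. The solution is $C^1$ in $s$, and Gronwall's inequality gives $|\partial_sY^s(t)|\le C\delta te^{Lt}$. Choose a smooth function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\tau]$, $\chi=0$ on $[2\tau,\infty)$ and $|\chi'|\le2/\tau$. Let $\mu_t$ be the law of $Y^{\chi(t)}(t)$. Then $\mu_t=p_t^x$ for $t\ge2\tau$, and Girsanov's theorem gives $\KL(\mu_t|p_t^x)\le C\delta^2t$.

The function $F(s,t)=Ef(t,Y^s(t))$ is $C^1$, and $\int_0^\infty\frac d{dt}F(\chi(t),t)\,dt=0$. Computing $\partial_tF$ by It\^o's formula, we find
$$\Lambda(f)=\int_\tau^\infty E\Big[\nabla f(t,Y^s(t))\cdot\big\{(1-s)\phi(Y^s(t))-\chi'(t)\,\partial_sY^s(t)\big\}\Big]\Big|_{s=\chi(t)}dt .$$
The vector in braces has norm at most $C\delta$, because $\chi'$ vanishes outside $[\tau,2\tau]$ and $\tau\le1$. Hence
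$$|\Lambda(f)|\le C\delta\int_\tau^\infty\!\!\int|\nabla f|\,d\mu_t\,dt .$$
For fixed $t\ge\tau$, Lemma \ref{Lreg} applied to $Y^{\chi(t)}$ shows that $\mu_t$ is $r$-regular. Now (\ref{defect}) follows from (\ref{span}), Lemma \ref{Lkey} with $k=M$, and $\delta r^{-M}=1/K$.

\emph{Step 3. The volatility.} Take $K=2C_1/\eta$. By (\ref{defect}), the map $Hf\mapsto-2\Lambda(f)$ is a well defined linear functional of norm at most $\eta$ on a subspace of $L^1(dt\,\mu_t(dy);\mathbb S^d)$. By the Hahn--Banach theorem, there is a Borel map $u(t,y)\in\mathbb S^d$ with $|u|\le\eta$ such that $\int\!\!\int u:Hf\,d\mu_t\,dt=-2\Lambda(f)$ for all $f$. Thus $v=v_0+u$ takes its values in $\Sigma$, and
$$\int_0^\infty\!\!\int\Big(\partial_tf+a(\theta',\cdot)\cdot\nabla f+\frac12v:Hf\Big)d\mu_t\,dt=0 .$$
This is the equation of Lemma \ref{Lsup} with covariance rate $v$ and drift $a(\theta',\cdot)+\sum v^{ij}b_{ij}$. The drift has linear growth, and the first moments of $\mu_t$ are locally bounded in $t$. So that lemma provides a law in $\cP_{\theta'}(x)$ with marginals $\mu_t^x$.

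\emph{Step 4. Measurability.} The set $\{(x,Q):Q\in\cP_{\theta'}(x)\}$ is Borel, since semimartingale laws form a Borel set and their characteristics are jointly Borel in the law and the path \cite{NN}. For each $t$, the map $x\mapsto\mu_t^x$ is weakly continuous. Hence the pairs for which, in addition, $Q$ has marginal $\mu_t^x$ at every rational $t$ form a Borel set. Its sections are nonempty by Step 3. The Jankov--von Neumann theorem \cite[Proposition 7.49]{BS} gives a universally measurable selection. By continuity, the selected law has marginal $\mu_t^x$ at every $t$. \epf

The remaining lemmas serve the upper bounds. The first one constructs functions on which the volatility has almost no effect in (\ref{Ito}).

\begin{lemma}\label{Laff}
Let the parameter have depth $m$, finite or infinite, and let $\xi$ be as in the definition of depth. There are smooth functions $f_x$, with $f_x(y)$ Borel in $(x,y)$, such that
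\begin{equation}\label{faff}
f_x(x)=0,\qquad\nabla f_x(x)=\xi(x),\qquad|\nabla^2f_x(y)|\le Ce^{C|y-x|}.
\end{equation}
Moreover, $|Hf_x(y)|\le C|y-x|^m$ if $m$ is finite, and $Hf_x=0$ if $m$ is infinite.
\end{lemma}

\pf Let $m$ be finite. Fix $x$ and put $z=y-x$. Define polynomials by $f^{(0)}=\xi(x)\cdot z$ and
$$f^{(l+1)}=f^{(l)}-q^{(l)},\qquad q^{(l)}=\frac1{(l+1)(l+2)}\sum_{j,k}P^{(l)}_{jk}(z)z^jz^k,$$
where $P^{(l)}$ is the homogeneous part of degree $l$ in the Taylor expansion of $Hf^{(l)}$ at $x$. All these polynomials vanish at $x$ and have gradient $\xi(x)$ there.

We claim that $Hf^{(l)}=O(|z|^l)$ for $l\le m$. This is clear for $l=0$. Suppose that it holds for some $l\le m-1$. We first check that
\begin{equation}\label{closed}
\partial_iP_{jk}^{(l)}=\partial_jP_{ik}^{(l)} .
\end{equation}
For $l=0$ both sides vanish. For $l\ge1$, use (\ref{Leib}) to differentiate $R_{ijk}\cdot\nabla f^{(l)}$ exactly $l-1$ times, and evaluate at $x$. The result is $Z(x)\cdot\xi(x)$ for some $Z\in\cZ_l\subset\cZ_{m-1}$, plus multiples of derivatives of $Hf^{(l)}$ at $x$ of order at most $l-2$. All these terms vanish. The terms of degree $l-1$ in (\ref{Ric}) now give (\ref{closed}).

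Since $P^{(l)}$ is symmetric and satisfies (\ref{closed}), two applications of the Poincar\'e lemma show that it is the ordinary Hessian of a homogeneous polynomial of degree $l+2$. By Euler's identity, this polynomial is $q^{(l)}$. Therefore
$$H_{jk}f^{(l+1)}=H_{jk}f^{(l)}-P^{(l)}_{jk}-2b_{jk}\cdot\nabla q^{(l)}=O(|z|^{l+1}),$$
and the claim is proved.

Take $f_x=f^{(m)}$. It has degree at most $m+1$, and its coefficients are bounded Borel functions of $x$. This gives (\ref{faff}). The bound on $Hf_x$ follows from Taylor's formula when $|z|\le1$. When $|z|\ge1$, it follows from the degree of $f_x$ and the boundedness of $b$.

Now let the depth be infinite. Parallel transport of a covector $\omega$ along a curve $\gamma$ is given by $\dot\omega_l=-2\sum_i\dot\gamma^i\,b_{il}(\gamma)\cdot\omega$. It satisfies
$$\frac d{ds}\big(\omega\cdot Z(\gamma)\big)=\sum_i\dot\gamma^i\,\omega\cdot D_iZ(\gamma).$$
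By (A3) and Gronwall's inequality, it preserves the spaces $\{\zeta:\|\zeta\|_{M,y}=0\}$. These spaces thus form a parallel subbundle. The connection is flat on this subbundle, because its curvature acts by $\zeta\mapsto-(\zeta\cdot R_{ijk})_k$. Since $\RR^d$ is simply connected, parallel transport in the subbundle does not depend on the path \cite[Chapter II, Section 9]{KN}. So $\xi(x)$ extends to a smooth field $\omega$ with
$$\partial_i\omega_l=-2b_{il}\cdot\omega .$$
The right side is symmetric in $i$ and $l$. Hence $\omega=\nabla f_x$ for a function with $f_x(x)=0$, and $Hf_x=0$. Solving the transport equation on the segment from $x$ to $y$ gives the measurability and the bound $|\omega(y)|\le Ce^{C|y-x|}$. This proves (\ref{faff}). \epf

Let $V\equiv1$ if $a$ is bounded, and let $V(x)=\exp\sqrt{1+|x|^2}$ otherwise.

\begin{lemma}\label{Lmom}
For all $k,\lambda\ge0$ there is $C$ such that, for all $x$, all $Q\in\cP_\theta(x)$ and all $t>0$,
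\begin{align}
E_QV(X(t))^k&\le e^{-t}V(x)^k+C(1-e^{-t}),\label{Lyap}\\
E_Q\big[|X(t)-x|^ke^{\lambda|X(t)-x|}\big]&\le Ct^{k/2}e^{Ct}V(x)^C .\label{inc}
\end{align}
For $t\le1$, the residual $\rho=X(t)-x-ta(\theta,x)-b(x)[X(t)-x]$ satisfies
\begin{equation}\label{res}
|E_Q\rho|\le Ct^{3/2}V(x)^C,\qquad E_Q|\rho|^2\le CtV(x)^C .
\end{equation}
For every grid or Poisson design and every prior,
\begin{equation}\label{unif}
\sup_iEV(X_i)^k\le C .
\end{equation}
\end{lemma}

\pf Inequality (\ref{Lyap}) is trivial if $a$ is bounded or $k=0$. Otherwise (A1) and (A2) give, for $v\in\Sigma$,
$$a\cdot\nabla V^k+\frac12v:HV^k\le(C-c\log V)V^k\le C'-V^k .$$
Apply (\ref{Ito}) to $e^tV(X(t))^k$, localize and use Fatou's lemma. This proves (\ref{Lyap}). It follows that
$$EV(X_i)^k\le(1-\gamma_i)EV(X_{i-1})^k+C\gamma_i,\qquad\gamma_i=1-Ee^{-\Delta_i},$$
which gives (\ref{unif}).

Put $z(t)=X(t)-x$. Since $|a(\theta,y)|\le C(V(x)+|y-x|)$, Gronwall's inequality gives
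$$|z(t)|\le\Big(CV(x)t+\sup_{s\le t}|B(s)|\Big)e^{Ct}.$$
The Burkholder--Davis--Gundy inequality now proves (\ref{inc}) for $\lambda=0$. By the Cauchy--Schwarz inequality, it remains to show that $E_Qe^{2\lambda|z(t)|}\le Ce^{Ct}V(x)^C$. If $a$ is bounded, this follows from $|z(t)|\le Ct+|B(t)|$ and the exponential martingale bound $E_Qe^{u\cdot B(t)}\le e^{C|u|^2t}$. Otherwise it follows from $e^{|z(t)|}\le V(X(t))V(x)$ and (\ref{Lyap}).

Finally, let $\beta(s)$ be the drift of $X$ under $Q$. It\^o's formula for $z^iz^j$ gives
$$E_Q\rho=E_Q\int_0^t\Big\{a(\theta,X)-a(\theta,x)+\sum_{i,j}v^{ij}\big(b_{ij}(X)-b_{ij}(x)\big)-2\sum_{i,j}b_{ij}(x)z^i\beta^j\Big\}ds .$$
The integrand is bounded by $C|z|(V(x)+|z|)$. Both bounds in (\ref{res}) now follow from (\ref{inc}). \epf

\begin{lemma}\label{LZ}
Let $(X_i)$ be adapted to a filtration $(\cG_i)$, with $X_0=x_0$. Suppose that, given $\cG_{i-1}$, the vector $X_i$ is distributed as $X(\Delta)$ under some law in $\cP_\theta(X_{i-1})$. Here $\Delta$ is either always equal to $h$, or always an independent exponential time with mean $h$. Put $V_i=V(X_i)^k$ for a fixed $k$. Let $\psi_i$ be $\cG_i$-measurable random $C^1$ functions on $\Theta$, and let $\varepsilon_i\ge0$ be $\cG_i$-measurable. Assume that for some $\kappa\ge0$,
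$$|E_{i-1}\psi_i(\theta)|\le Ch\kappa V_{i-1},\qquad E_{i-1}\big[\psi_i(\theta)^2+\varepsilon_i^2\big]\le ChV_{i-1},\qquad-\psi_i'\ge h(1-\varepsilon_i).$$
Then there is $h_0>0$, independent of $n$ and $\kappa$, such that for $h\le h_0$ any minimizer $\tilde\theta$ of $|\sum_{i\le n}\psi_i|$ on $\Theta$ satisfies
$$E|\tilde\theta-\theta|^2\le C\big(\kappa^2+(nh)^{-1}\big).$$
\end{lemma}

\pf Since $\Theta$ is bounded, we may assume that $nh\ge1$. Put $S=\sum_{i\le n}\psi_i$. The proof of (\ref{unif}) applies here. Splitting $S(\theta)$ into a martingale and its compensator, we get $ES(\theta)^2\le C(nh+n^2h^2\kappa^2)$.

On the event $A=\{\sum_i\varepsilon_i\le n/2\}$ we have $S'\le-nh/2$. Hence, on $A$,
$$\frac{nh}2|\tilde\theta-\theta|\le|S(\tilde\theta)-S(\theta)|\le2|S(\theta)| .$$
It remains to prove that $P(A^c)\le C/(nh)$.

Let $\gamma=1-Ee^{-\Delta}$, so that $\gamma\ge h/2$ for $h\le1$. By (\ref{Lyap}), $E_{i-1}V_i\le(1-\gamma)V_{i-1}+C_2\gamma$. Summation gives
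$$\gamma\sum_{i=1}^nV_{i-1}\le V_0+W_n+C_2\gamma n,\qquad W_n=\sum_{i=1}^n(V_i-E_{i-1}V_i).$$
We have $|V_i-V_{i-1}|\le kV_{i-1}|X_i-X_{i-1}|e^{k|X_i-X_{i-1}|}$. So (\ref{inc}) and (\ref{unif}) give $EW_n^2\le Cnh$ if $h_0$ is small. By Chebyshev's inequality, $\sum_iV_{i-1}\le(C_2+1)n$ outside an event of probability at most $C/(nh)$. When this bound holds and $h_0$ is small,
$$\sum_iE_{i-1}\varepsilon_i\le C\sqrt h\sum_iV_{i-1}\le n/4 .$$
The martingale $\sum_i(\varepsilon_i-E_{i-1}\varepsilon_i)$ has second moment at most $Cnh$. It therefore exceeds $n/4$ with probability at most $Ch/n$. The lemma follows. \epf

\section{Examples}

\begin{example}\rm
Let $d=1$, as in \cite{FF}. The curvature vanishes, so the depth is infinite, and
$$f_x(y)=\xi(x)\int_x^y\exp\Big(-2\int_x^zb(u)\,du\Big)dz .$$
The estimator (\ref{Z}) has rate $n^{-1/2}$ with a fixed mean step. For the Ornstein--Uhlenbeck equation $dX=(\theta-X)dt+dB$, it is the projection onto $\Theta$ of $n^{-1}\sum_{i=1}^nX_i+(X_n-x_0)/(nh)$.
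\end{example}

\begin{example}\rm
Let $d\ge2$ and $g\ne0$. With indices taken modulo $d$, consider the Ornstein--Uhlenbeck equation
$$dX=(\theta g-X)\,dt+\sum_{i=1}^de_{i+1}\,d\langle B^i\rangle+dB .$$
Here $D_ie_i=-2e_{i+1}$, and $D_ie_k=0$ for $k\ne i$. Hence $R_{i,i+1,i}=-4e_{i+2}$, and (\ref{span}) holds with $M=1$. We obtain $\cR_n\asymp n^{-1/4}$. On an equidistant grid with step $h\le1$ and horizon $T\ge1$, the minimax risk has order $\sqrt h+T^{-1/2}$. On the grid $t_i=i^\alpha$, $\alpha>0$, a q.s.\ consistent estimator exists exactly when $\alpha<1$.

For constant $b$, the vectors $R_{ijk}$ depend polynomially on $b$. By this example, they span $\RR^d$ for all constant $b$ outside a proper algebraic set. The same conclusions hold for all such $b$.
\end{example}

\begin{example}\rm
Let $X^1$ and $X^2$ be the cumulative excess returns of a market portfolio and of an asset, with risk premia equal to the covariances with the market:
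$$dX^1=d\langle B^1\rangle+dB^1,\qquad dX^2=\theta\,dt+d\langle B^1,B^2\rangle+dB^2 .$$
The parameter is the abnormal return of the asset. We have $b_{11}=e_1$, $b_{12}=e_2/2$ and $b_{22}=0$. This gives $R_{121}=-e_2$ and $R_{122}=0$. Condition (\ref{span}) fails, but the depth is $1$, so $\cR_n\asymp n^{-1/4}$. If the covariance rate were unknown but constant, the sample mean and sample covariance of the increments at unit step would give the rate $n^{-1/2}$.
\end{example}

\begin{example}\rm
Let $b$ be constant, and let $\partial_\theta a=g\ne0$ be constant. Let $S_k$ be the span of $\cZ_k$. The depth is the least $k$ with $g\in S_k$, and is infinite if there is none. The operators $\Gamma_u=\sum_iu^iD_i$ on constant vectors satisfy $\Gamma_uw=\Gamma_wu$. For $z\in S_1$, this gives
$$\Gamma_u\Gamma_wz=\Gamma_u\Gamma_zw=[\Gamma_u,\Gamma_z]w+\Gamma_{\Gamma_uw}z\in S_2 .$$
Thus $S_3=S_2$. Every such model satisfying (A1) and (A2) therefore falls into exactly one of three classes:
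$$\cR_n\asymp n^{-1/4},\qquad\cR_n\asymp n^{-1/3},\qquad\cR_n=O(n^{-1/2}).$$
The middle class occurs for $d=3$, $g=e_1$ and
$$b_{11}=b_{22}=b_{33}=e_1,\qquad b_{12}=e_2,\qquad b_{13}=e_3,\qquad b_{23}=0 .$$
Indeed, $\Gamma_{e_1}=-2I$, $R_{231}=0$, $R_{232}=-4e_3$ and $R_{233}=4e_2$. So $S_1$ is spanned by $e_2$ and $e_3$, while $D_2e_2=-2e_1\in S_2$.
\end{example}

\begin{example}\rm
With variable coefficients every depth occurs. Let $d=2N+2$ and
$$\gamma(s)=(0,0,\cos s,\sin s,\dots,\cos Ns,\sin Ns).$$
Take $b_{11}(x)=\gamma(x^2)$, where $x^2$ is the second coordinate, and let all other $b_{ij}$ vanish. The only nonzero curvature fields are $R_{211}=-R_{121}=-2\gamma'(x^2)$. On fields whose first component vanishes, $D_i=\partial_i$. Hence $\cZ_k$ spans the same space as $\gamma',\dots,\gamma^{(k)}$.

The vectors $\gamma',\dots,\gamma^{(2N)}$ are linearly independent, by a Vandermonde determinant. Their Gram matrix does not depend on $s$, and $\gamma^{(2N+1)}$ is a combination of them with constant coefficients. So (A3) holds with $M=2N$. For any $m\le2N$, the drift $a(\theta,x)=\theta\gamma^{(m)}(x^2)-x$ has depth $m$, and the optimal rate is $n^{-m/(2m+2)}$.
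\end{example}

\section{Conclusion}

For an ordinary diffusion, the error caused by discrete sampling can be removed by a better estimator. Under distribution uncertainty this is no longer so in general. Where the quadratic covariation coefficient has curvature, a change of volatility can reproduce the effect of a change of drift. The depth of the parameter measures how quickly this can happen, and it determines the optimal rate $n^{-m/(2m+2)}$. In the typical multidimensional case, least squares with step $n^{-1/2}$ already has the best possible rate.

The results have limits. The rates are sharp up to constant factors, and exact constants and limit laws remain open. The depth is assumed to be the same at all states. The sensitivity $\partial_\theta a$ is assumed bounded and nonvanishing, which excludes the mean-reversion parameter in $a=-\theta x$. Finally, Step 3 of Lemma \ref{Lmim} uses an interior point of $\Sigma$. For thinner sets, such as sets of diagonal matrices, only some entries of $Hf$ are available, and a different invariant will be needed.

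\end{document}
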